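# Approximating View and Index Selection for Complete OLAP Workloads under a Hard Storage Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The view- and index-selection problem asks which aggregate views of a table with $k$ attributes, and which indexes on them, should be stored within a given space so as to minimize the cost of a query workload. We study how closely this minimum can be approximated without exceeding the storage limit. The view sizes are given as input, and the workload is complete: it consists of all $N=3^k$ slice queries or of all $N=2^k$ group-by queries. We give deterministic algorithms with ratio $O(N^{0.37})$ in polynomial time, ratio $O(N^{\varepsilon})$ in quasi-polynomial time, and ratio $2^g$ in time $2^{N^{O(\log g/g)}}$ for $4\le g\le k$. We then show that these results are close to the best possible. Unless FPT = W[1], some fixed power of $N$ cannot be achieved in polynomial time. Under the Exponential Time Hypothesis, ratio $2^g$ requires time $2^{N^{\Omega(\log g/(g\log\log g))}}$ for $4\le g\le ck/\log\log k$, where $c>0$ is a constant. The algorithms extend to weighted workloads that satisfy a smoothness condition.

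**Keywords:** View and index selection, Approximation algorithms, Convex programming, Hardness of approximation, OLAP

## 1 Introduction

An on-line analytical processing (OLAP) system answers aggregate queries over a large table. To avoid scanning the table for every query, it stores precomputed summaries, called views, together with indexes on them. A table with $k$ attributes has $2^k$ views and at least $k!$ indexes, and only some of them fit in the available space. The problem is to choose those that minimize the total cost of the queries.

Asgharzadeh Talebi, Chirkova and Fathi (2013) formulate this problem as an integer program, reduce its size, and propose a heuristic for larger instances. They point out that no approximation algorithm with a nontrivial guarantee is known. They also note that their exact model may become impractical when the workload contains every possible query. That is the case we address.

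Let $N$ be the number of queries in such a complete workload. Storing only the raw table achieves ratio $N$, and for view selection on a general partial order essentially nothing better is possible in polynomial time unless P = NP. We show that the data cube behaves differently. Our algorithms respect the storage limit exactly, and we omit polynomial factors from the running times below.

- In polynomial time one can achieve ratio $O(N^{0.37})$ for all slice queries, and $O(N^{0.29})$ for all group-by queries. Unless FPT = W[1], ratio $N^{c}$ is impossible for some constant $c>0$.
- For every fixed $\varepsilon>0$, ratio $O(N^{\varepsilon})$ can nevertheless be achieved in quasi-polynomial time.
- Under the Exponential Time Hypothesis (ETH), and for $4\le g\le ck/\log\log k$, the time needed for ratio $2^g$ is $2^{N^{x}}$, where
$$\Omega\!\left(\frac{\log g}{g\log\log g}\right)\le x\le O\!\left(\frac{\log g}{g}\right).$$

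It follows that every constant ratio is NP-hard to achieve, while under ETH the unbounded ratios up to $N^c$ are neither NP-hard nor achievable in polynomial time. Some condition on the workload is necessary for results of this kind (Remark 3).

The algorithms rest on one property of the cube. If a view or an index serves a query only because many attributes play particular roles in it, then many neighboring queries are not served by it. This forces a convex relaxation to be accurate, except on structures that depend on few attributes. Those structures are few enough to enumerate.

Section 2 gives the cost model and the problem statement. Section 3 presents the convex model and the algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Related Work

Harinarayan et al. (1996) introduced the view lattice, and Gupta et al. (1997) added indexes and slice queries. Both analyze greedy algorithms in terms of *benefit*, the cost saved relative to using the raw data alone. A guarantee on benefit gives no comparable guarantee on the cost that remains. Karloff and Mihail (1999) proved that on general partial orders with $N$ elements this cost is NP-hard to approximate within $N^{1-\varepsilon}$, and they suggested studying special cases such as the hypercube. The survey of Zinchenko and Ponomaryov (2024) also reports this negative result for cost minimization.

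Heeren et al. (2003) attain the optimal cost in an index-selection model by exceeding the storage limit by a logarithmic factor. Asgharzadeh Talebi et al. (2013) keep the limit, but their exact method has no polynomial time bound and their heuristic has no ratio guarantee. We know of no earlier polynomial-time ratio $N^{1-\Omega(1)}$ for query cost on the cube under an unrelaxed limit.

We use several known tools. Our rounding is the pipage method of Ageev and Sviridenko (2004). Lemma 1 bounds a partition function by integrating a local estimate of its logarithmic derivative, as in the occupancy method of Davies et al. (2017). The lower bounds start from theorems of Lin (2021) and Feige (1998). They use graphs with many large induced matchings: the hypercube (see Fox et al. (2017)) and the graphs of Fischer et al. (2002).

## 2 Preliminaries

The attributes are $[k]=\{1,\dots,k\}$, and a view is a subset $v\subseteq[k]$. Its number of rows is a positive integer $\mathrm{size}(v)$. We assume that size is nondecreasing under inclusion and that $\mathrm{size}(\emptyset)=1$. The raw-data view $[k]$ has $n$ rows. A (fat) index on a nonempty view is a permutation of its attributes.

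A *slice query* is a pair $q=(A_1,A_2)$ of disjoint sets of attributes. The set $A_1$ is its GROUP BY clause, and the attributes in $A_2$ are compared with constants in its WHERE clause. A *group-by query* has $A_2=\emptyset$. We write $\log$ for the logarithm to base 2.

### 2.1 Cost Model

We use the cost model of Gupta et al. (1997) and Asgharzadeh Talebi et al. (2013). View $v$ can answer $q$ if $A_1\cup A_2\subseteq v$. Without an index the cost is $\mathrm{size}(v)$. With an index the cost is $\mathrm{size}(v)/\mathrm{size}(P)$, where $P$ is the longest prefix of the index that is contained in $A_2$.

**Definition 1.** An *access path*, or *path*, is a pair $(v,P)$ with $P\subseteq v$. Its cost is $\mathrm{size}(v)/\mathrm{size}(P)$. It *serves* $q$ if $P\subseteq A_2$ and $A_1\cup A_2\subseteq v$. Its *support* is $P\cup([k]\setminus v)$.

A view $v$ provides the path $(v,\emptyset)$. An index on $v$ provides the paths $(v,P)$ for its nonempty prefixes $P$. For a collection $X$ of paths, or of views and indexes, let $c_q(X)$ be the least cost of a provided path that serves $q$, or $\infty$ if there is none. Since size is monotone, this agrees with the cost model above.

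For an attribute $a$, let $q^a=(A_1\cup\{a\},\,A_2\setminus\{a\})$. This is the query obtained by *drilling down* on $a$.

**Observation 1.** A path serves $q^a$ if and only if it serves $q$ and its support does not contain $a$. In particular, $c_{q^a}(X)\ge c_q(X)$.

### 2.2 Problem Statement

A *design* is a set of views that includes $[k]$, together with indexes on these views. A view $v$ and each index on it occupy $\mathrm{size}(v)$ rows each. A *workload* assigns a rational frequency $f(q)\ge0$ to every slice query, with not all frequencies zero.

**Definition 2.** (OLAP-VI problem) An instance $I$ lists all view sizes, a workload, and a storage limit $b\ge n$. A design $S$ is *feasible* if it occupies at most $b$ rows. The problem is to find a feasible design that minimizes $\mathrm{cost}(S)=\sum_q f(q)c_q(S)$. We denote the minimum by OPT.

Thus $|I|\ge 2^k$, and polynomial time means polynomial in $|I|$. The table itself is not part of the input.

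**Definition 3.** A workload is *$\lambda$-smooth* if the following holds for every query $q=(A_1,A_2)$ and every $a\in A_1$: the two queries $p\ne q$ with $p^a=q$ have total frequency at most $\lambda f(q)$.

**Example 1.** The *complete slice workload* gives frequency 1 to all $N=3^k$ slice queries and is 2-smooth. The *complete group-by workload* gives frequency 1 to the $N=2^k$ group-by queries, and 0 to the others, and is 1-smooth. We call these two the *complete workloads*. In both cases $N=(1+\lambda)^k$.

**Example 2.** Take any workload, and drill down on each attribute of each query independently with probability $p>0$. The expected frequencies are $(1-p)/p$-smooth.

**Example 3.** Give frequency 1 to exactly the queries with $A_1\cup A_2=[k]$. This workload is 1-smooth, and only the raw-data view can answer it. The problem becomes that of choosing a given number of indexes on one view for all $2^k$ WHERE clauses.

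Let $q_0=([k],\emptyset)$. Only the path $([k],\emptyset)$ serves $q_0$. Applying smoothness to one attribute at a time, we obtain the following.

**Observation 2.** Every design costs at least $nf(q_0)$. For a $\lambda$-smooth workload, $\sum_q f(q)\le(1+\lambda)^kf(q_0)$.

## 3 A Convex Programming Model and its Properties

In this section the workload is $\lambda$-smooth and $1\le w\le k$ is an integer. For each view $v$ we are given a set $\Pi(v)$ of candidate indexes. Let $\mathrm{OPT}_\Pi$ be the optimum over feasible designs that use only these indexes.

### 3.1 Convex Programming Model CP

Call a path *narrow* if its support has at most $w$ attributes. The number of narrow paths is
$$M=\sum_{j\le w}2^j\binom kj\le (2ek/w)^w .$$
We will enumerate the possible narrow parts of a design. An index can provide both narrow and other paths, so we fix only its beginning and let the model choose the rest.

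**Definition 4.** A *stem* is a pair $(v,s)$, where $s$ is a possibly empty sequence of distinct attributes of $v$ and $k-|v|+|s|\le w$. A *skeleton* is a set of at most $M$ stems that contains $([k],\emptyset)$, and that contains $(v,\emptyset)$ whenever it contains some $(v,s)$.

The stem $(v,\emptyset)$ stands for the view $v$. A nonempty stem $(v,s)$ stands for one index on $v$ that begins with $s$. There are at most $w!\,M$ stems, so there are at most $(e\,w!)^M$ skeletons.

Fix a skeleton. Charge $\mathrm{size}(v)$ for each of its stems $(v,s)$, and let $b'$ be the part of $b$ that remains. Let $H$ be the set of paths $(v,P)$ such that $P$ is a possibly empty prefix of $s$ for one of these stems. The model selects *items* of three kinds.

1. A *completion* of a nonempty stem $(v,s)$ of the skeleton is an index in $\Pi(v)$ that begins with $s$. It has already been paid for.
2. An *extra index* is an index in $\Pi(v)$ on a view $v$ of the skeleton. Its charge is $\mathrm{size}(v)$.
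3. A *bundle* is a view $v$ with $k-|v|>w$ together with $j$ indexes from $\Pi(v)$, where $0\le j\le 11$. Its charge is $(1+j)\,\mathrm{size}(v)$.

Items of the last two kinds are *optional*. We discard the skeleton if $b'<0$ or if some nonempty stem has no completion. Otherwise we introduce a variable $z_i\in[0,1]$ for each item $i$, and model CP is
$$
\begin{aligned}
\min\quad &\Phi(z)=\int_0^n\ \sum_{q:\,c_q(H)>\theta} f(q)\,\exp\Big(-\sum_{i:\,c_q(i)\le\theta}z_i\Big)\,d\theta\\
\text{subject to}\quad &\sum_{i\text{ a completion of }(v,s)}z_i=1\quad\text{for every nonempty stem }(v,s)\text{ of the skeleton},\\
&\sum_{i\text{ optional}}\mathrm{charge}(i)\,z_i\le b'.
\end{aligned}
$$

The integrand is a step function of $\theta$ with at most $3^k$ breakpoints. So $\Phi$ is a finite sum of exponentials of linear functions with nonnegative coefficients. It is positive because $f(q_0)>0$. Hence $\ln\Phi$ is convex, and its partial derivatives lie in $[-1,0]$. The ellipsoid method (Grötschel et al. (1988)) finds a feasible rational $z$ with $\Phi(z)\le2\min\Phi$, in time polynomial in $|I|$ and the number of items.

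### 3.2 The Optimal Value of the Model

The objective $\Phi$ charges for a query even when some item serves it. The next lemma bounds the total of these charges.

**Lemma 1.** Let $Q$ be a set of queries that is closed under drilling down. Let $y:Q\to\{0,1,2,\dots\}$, and put $\Delta_a(q)=y(q)-y(q^a)$. Suppose that, for all $q\in Q$,
$$\Delta_a(q)\ge0\ \text{ for all } a,\qquad \sum_a\Delta_a(q)\ge(w+1)\,y(q).$$
Then for every $\beta\ge\ln2$,
$$\sum_{q\in Q}f(q)e^{-\beta y(q)}\le\exp\Big(\frac{\lambda k e^{-\beta}}{w+1}\Big)\sum_{q\in Q:\,y(q)=0}f(q).$$

**Proof.** Put $F(\gamma)=\sum_{q\in Q}f(q)e^{-\gamma y(q)}$. We may assume that $F>0$. For $\gamma\ge\ln 2$ and every integer $\Delta\ge1$ we have $\Delta e^{-\gamma\Delta}\le e^{-\gamma}$, because $\Delta\le2^{\Delta-1}$. Also $\Delta_a(q)=0$ when $q^a=q$. Therefore
$$
\begin{aligned}
-(w+1)F'(\gamma)&\le\sum_a\sum_{q\in Q}f(q)\,\Delta_a(q)e^{-\gamma\Delta_a(q)}\,e^{-\gamma y(q^a)}\\
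&\le e^{-\gamma}\sum_a\ \sum_{q\in Q:\,q\ne q^a}f(q)\,e^{-\gamma y(q^a)}\ \le\ \lambda ke^{-\gamma}F(\gamma).
\end{aligned}
$$
The last step groups the queries according to $q^a\in Q$ and uses smoothness. Divide by $(w+1)F(\gamma)$ and integrate from $\beta$ to $\infty$. Since $F(\gamma)$ tends to the total frequency of the queries with $y(q)=0$, the claim follows. $\square$

**Lemma 2.** For some skeleton, the optimal value of CP is at most $e^{0.4\lambda k/(w+1)}\,\mathrm{OPT}_\Pi$.

**Proof.** Let $S$ attain $\mathrm{OPT}_\Pi$. Choose a minimal set $J$ of indexes of $S$ that provides all narrow paths of $S$ with nonempty prefix. Form a skeleton from the views of $S$ with $k-|v|\le w$ and the longest stems of the indexes in $J$. By minimality, each index in $J$ provides a narrow path that no other member of $J$ provides. So these stems are nonempty and distinct, and the skeleton has at most $M$ members. Its set $H$ is exactly the set of narrow paths of $S$.

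We now divide $S$ into items. The members of $J$ are completions, and the other indexes on skeleton views are extra indexes. Any other view $v$, carrying $r$ indexes, is split into $\max\{1,\lceil r/11\rceil\}$ bundles. Their total charge is at most $\frac{12}{11}(1+r)\,\mathrm{size}(v)$. Put $z_i=1$ on these completions, $z_i=\beta=11/12$ on these optional items, and $z_i=0$ elsewhere. This point is feasible.

Fix $\theta$ and let $Q=\{q:c_q(H)>\theta\}$. Let $y(q)$ count the items $i$ of $S$ with $c_q(i)\le\theta$. By Observation 1, $Q$ is closed under drilling down and $\Delta_a\ge0$. Consider an item $i$ that is counted by $y(q)$, where $q\in Q$. We claim that $c_{q^a}(i)>\theta$ for at least $w+1$ attributes $a$.

If $i$ is a bundle on $v$, every $a\notin v$ has this property. If $i$ is a single index on $v$, let $P$ be its shortest nonempty prefix for which $(v,P)$ costs at most $\theta$. Every other such prefix contains $P$, so $(v,P)$ serves $q$. Since $q\in Q$, this path is not in $H$, and so it is not narrow. Each attribute in its support lies in the support of every path of $i$ of cost at most $\theta$. The claim now follows from Observation 1.

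Thus Lemma 1 applies. For $q\in Q$, we have $y(q)=0$ exactly when $c_q(S)>\theta$. Since $e^{-11/12}<0.4$, the integrand of $\Phi(z)$ is at most
$$e^{0.4\lambda k/(w+1)}\sum_{q:\,c_q(S)>\theta}f(q).$$
The integral of the last sum over $[0,n]$ is $\mathrm{cost}(S)$. $\square$

### 3.3 Rounding within the Storage Limit

**Lemma 3.** From a feasible rational point $z$ of CP one can compute, in time polynomial in the size of the model and of $z$, a feasible design of cost at most $(1+\lambda)\Phi(z)$.

**Proof.** Store the views of the skeleton. For each nonempty stem, choose one completion according to the probabilities $z_i$. Choose each optional item $i$ with probability $z_i$, and make all choices independently. The resulting design provides $H$.

Its expected cost $\Psi(z)$ is obtained from $\Phi(z)$ by replacing each exponential with a product. The product has a factor $1-z_i$ for each optional item with $c_q(i)\le\theta$. For each nonempty stem it has a factor $1-\sum z_i$, summed over the completions with $c_q(i)\le\theta$. Since $1-x\le e^{-x}$, we have $\Psi(z)\le\Phi(z)$.

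The function $\Psi$ is affine in the variables of each stem. So we can fix the completions one stem at a time without increasing it.

Next, suppose that two optional variables $z_i,z_j$ are fractional. Move them in opposite directions so that the total charge stays constant. Along this line $(1-z_i)(1-z_j)$ is concave, and hence so is $\Psi$. We can therefore move until one of the two variables is integral, without increasing $\Psi$. Repeat until at most one variable is fractional. If none is, we are done.

Otherwise let $S$ and $S^+$ be the designs without and with the remaining item. Then $S$ is feasible and $\mathrm{cost}(S^+)\le\Psi$. The supports of all paths of this item share an attribute $a$: the first attribute of a single index, or an attribute missing from the view of a bundle. By Observation 1,
$$c_q(S)\le c_{q^a}(S)=c_{q^a}(S^+)\quad\text{for all }q.$$
Multiplying by $f(q)$, summing, and using smoothness gives $\mathrm{cost}(S)\le(1+\lambda)\,\mathrm{cost}(S^+)$. $\square$

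### 3.4 Reducing the Set of Indexes

The number of indexes is not polynomial in $2^k$. For a polynomial-time algorithm we need a smaller candidate set.

**Lemma 4.** Let $r\ge1$ be an integer, and let $\Pi(v)$ consist of the permutations of $v$ that are concatenations of at most $r+1$ increasing sequences. Then $|\Pi(v)|\le(r+1)^k$ and
$$\mathrm{OPT}_\Pi\le\big(1+(1+\lambda)^{k/r}\big)\,\mathrm{OPT}.$$

**Proof.** Such a permutation is determined by assigning each attribute to one of the $r+1$ sequences. This gives the first bound.

Put $\Lambda=(1+\lambda)^k$ and $\theta_j=n\Lambda^{-j/r}$ for $0\le j\le r$. In each index of an optimal design, mark for each $j\ge1$ the shortest prefix whose path costs at most $\theta_j$, if there is one. The marks cut the index into at most $r+1$ pieces. Sort each piece.

The marked sets remain prefixes, so every query that had cost at most $\theta_j$ still has cost at most $\theta_j$. A query of former cost $c$ therefore has new cost at most $\Lambda^{1/r}c+n/\Lambda$. By Observation 2, the second terms contribute at most $nf(q_0)\le\mathrm{OPT}$ in total. $\square$

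Our algorithm solves CP for every skeleton, rounds each solution, and returns the cheapest design.

**Theorem 1.** For $\lambda$-smooth workloads, the following ratios can be achieved by deterministic algorithms that return a feasible design.

i) For $2\le w\le k$, ratio $2(1+\lambda)\,e^{0.4\lambda k/(w+1)}$ in time $2^{O((6k/w)^w)}\,|I|^{O(1)}$.

ii) For every fixed $\varepsilon>0$, ratio $4(1+\lambda)^{1+\varepsilon k}\,e^{0.2\lambda k}$ in polynomial time.

**Proof.** For (i), let $\Pi(v)$ contain all indexes. The ratio follows from Lemmas 2 and 3. There are $2^{O(k\log k)}\le2^{O(M)}$ items, since $M\ge4\binom k2$. There are $2^{O(Mw\log w)}$ skeletons, and $Mw\log w=O((6k/w)^w)$ because $2e<6$.

For (ii), take $w=1$ and the candidates of Lemma 4 with $r=\lceil1/\varepsilon\rceil$. Then $M=2k+1$, and the numbers of skeletons and of items are both $2^{O(k)}$. The ratio follows from Lemmas 2, 3 and 4. $\square$

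**Corollary 1.** For the complete workloads, the following ratios can be achieved.

i) In polynomial time, $O(N^{0.37})$ for slice queries and $O(N^{0.29})$ for group-by queries.

ii) For fixed $0<\varepsilon<1$, ratio $O(N^\varepsilon)$ in time $2^{(\log N)^{O(1/\varepsilon)}}|I|^{O(1)}$.

iii) For $4\le g\le k$, ratio $2^g$ in time $2^{N^{O(\log g/g)}}|I|^{O(1)}$.

**Proof.** Part (i) holds because $0.4/\ln3<0.37$ and $0.2/\ln2<0.29$. For (ii), take $w=\lceil2/\varepsilon\rceil$. For (iii), take $w=\lceil4k/g\rceil$. The ratio is then at most $6e^{0.2g}\le2^g$, and $(6k/w)^w\le(1.5g)^{5k/g}$. $\square$

**Remark 1.** The proofs never relate the space occupied by a view to the cost of scanning it. They remain valid if a view and each of its indexes are charged any common positive amount. In particular, the ratio $O(N^{0.29})$ also holds on the hypercube when the *number* of views is limited, which is the version considered by Karloff and Mihail (1999).

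## 4 Limits of Approximation

Fix either complete workload. Put $\mu=1/\lambda$, so that $\mu=1$ for group-by queries and $\mu=1/2$ for slice queries. The *weight* of a set $x\subseteq[k]$ is $\mu^{|x|}$.

### 4.1 A Blocking Problem

**Definition 5.** A *blocking instance* consists of three things:

- a family $U$ of subsets of $[k]$ that is closed under taking subsets, with $\emptyset\in U$ and $[k]\notin U$;
- a family of nonempty subsets of $[k]$, called *patterns*;
- a nonnegative integer $K\le2^k$.

A set $S$ of patterns *blocks* $x$ if $x$ contains a member of $S$. Let $Z(S)$ be the total weight of the unblocked members of $U$, and let $Z^*=\min_{|S|\le K}Z(S)$.

**Lemma 5.** A blocking instance can be transformed in time $2^{O(k)}$ into an OLAP-VI instance with the chosen complete workload such that
$$n\lambda^kZ^*\le\mathrm{OPT}\le2n\lambda^kZ^*.$$
One may require either that all view sizes are at most $2^{3k+4}$, or that they are the true view sizes of a table.

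**Proof.** Let $\bar v=[k]\setminus v$. Call $v$ *small* if $\bar v\notin U$. Call it *medium* if $\bar v\in U$ and $\bar v$ contains a pattern, and *large* otherwise. Enlarging a view never moves it to an earlier class. The empty view is small and the raw-data view is large.

Suppose that, for some even number $B$, the sizes satisfy the following conditions:

- small views have size at most $2^{-k-2}B$;
- medium views have size between $B$ and $(1+2^{-k-2})B$;
- large views have size $n\ge4^{k+1}B$.

Set $b=n+(K+\frac12)B$. For each $x$, exactly $\lambda^k\mu^{|x|}$ queries of the workload have $A_1\cup A_2=\bar x$.

Given an optimal $S$, store all small views and the complements of the patterns in $S$. This design is feasible. A query costs at most $2B$ unless its set $x$ is an unblocked member of $U$. So the total cost is at most $n\lambda^kZ^*+2B\cdot3^k$. This is at most $2n\lambda^kZ^*$, since $Z^*\ge1$.

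Conversely, a feasible design has no large view besides $[k]$, no index on $[k]$, and at most $K$ medium views. For each of its medium views $v$, put into $S$ one pattern contained in $\bar v$. If $x\in U$ is unblocked, then no stored small or medium view contains $\bar x$. The corresponding queries cost $n$ each, which proves the lower bound.

The sizes $1$, $B=2^{k+2}$ and $n=2^{3k+4}$ satisfy the three conditions. To obtain a table, we use the secret-sharing construction of Ito et al. (1987). Put $D=2^{k+2}(4^{k+1}+1)$ and $B=D^{2^k}$. Let $\mathcal F$ be a family of views that is closed under subsets and does not contain $[k]$. Take one row for each function $\mathcal F\to[D]$. In attribute $a$, store the restriction of this function to $\{u\in\mathcal F:a\notin u\}$.

A view $v$ reveals exactly the values at the sets $u\not\supseteq v$. Its size is therefore $D^{|\mathcal F|}$ if $v\notin\mathcal F$, and at most $D^{|\mathcal F|-1}$ otherwise. Taking copies with disjoint attribute values scales these two bounds to $B$ and $B/D$.

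Use one such table with $\mathcal F$ the small views, and $4^{k+1}$ such tables with $\mathcal F$ the small and medium views, all with disjoint values. The sizes of nonempty views add, and the sums satisfy the three conditions. The table is very large, but its view sizes have $O(k2^k)$ bits and can be computed in time $2^{O(k)}$. $\square$

### 4.2 Polynomial Time

We use the following theorem of Lin (2021). Unless FPT = W[1], for no constant $\delta>0$ and computable function $\varphi$ can one distinguish, in time $\varphi(t)|V|^{O(1)}$, a graph $G=(V,E)$ with a clique of size $t$ from one with no clique of size at least $\delta t$.

The difficulty is that a solution must describe $t$ vertices, while the number of attributes must be $O(\log|V|)$ plus a function of $t$. We let the $t$ descriptions share the same attributes.

Put $\xi=2/1536^2$. Let $\ell$ be the least multiple of $2^{t-1}$ with $e^{\xi\ell/2}\ge16t^2|V|^2$, and let $L=2\ell$. Greedily choose words $\kappa(v)\in\{0,1\}^\ell$ for $v\in V$, at pairwise Hamming distance at least $\ell/4$. This is possible because a ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of all words.

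**Attributes and patterns.** A *unit* has attributes $o_u,l^0_u,l^1_u$ for all $u\in\{0,1\}^t$. For $j\in[t]$ and $u$ with $u_j=0$, let $u'$ be $u$ with bit $j$ changed to 1. The set $\{o_u,l^0_{u'},l^1_{u'}\}$ is a *cell of type $j$*. It has two patterns: pattern $\sigma$ is $\{o_u,l^\sigma_{u'}\}$, for $\sigma\in\{0,1\}$.

Take a left side and a right side, each consisting of $\ell/2^{t-1}$ disjoint units. Then $k=6L$. Each side has $\ell$ disjoint cells of each type, which we number $1,\dots,\ell$.

Let $X_{jj'}$ be the union of the left cells of type $j$ and the right cells of type $j'$. The only patterns inside $X_{jj'}$ are those of its $L$ cells. Indeed, a left pattern $\{o_u,l^\sigma_{u'}\}$ inside it has $u_j=0$ and $u'_j=1$, so it has type $j$. The right side is similar.

**The family $U$.** The subsets of one cell that remain unblocked when $i$ of its patterns are selected have total weight $\omega_i$, where
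$$\omega_0=(1+\mu)^3,\qquad\omega_1=(1+\mu)(1+2\mu),\qquad\omega_2=1+3\mu+\mu^2 .$$
Put $\rho=\mu^2/\omega_1$. For both values of $\mu$, direct calculation gives
$$\omega_0\omega_2\ge\omega_1^2,\qquad \omega_2\ge\tfrac56\omega_1,\qquad\rho\ge\tfrac1{12},\qquad\frac{\mu^2}{(1+\mu)^2}\le\tfrac32\rho. \tag{1}$$

A concatenated word $\kappa(v)\kappa(v')$ is *legal* for $(j,j')$ if either $j=j'$ and $v=v'$, or $j\ne j'$ and $vv'\in E$. The *score* of $x\subseteq X_{jj'}$ for a word $z\in\{0,1\}^L$ is the number of cells $p$ in which $x$ contains pattern $1-z_p$. Let $U_{jj'}$ consist of the sets $x\subseteq X_{jj'}$ whose score is below $\frac{127}{128}\rho L$ for every legal word. Put $U=\bigcup_{j,j'}U_{jj'}$ and $K=tL$. This is a blocking instance.

Given a selection of patterns, we draw a random unblocked subset of $X_{jj'}$ with probability proportional to its weight. Its intersections with the cells are independent. By Hoeffding's inequality and (1), a score deviates from its mean by at least $\rho L/128$ in a given direction with probability at most $e^{-\xi L}$.

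We say that cell $p$ *matches* $z$ if pattern $z_p$, and only that pattern, is selected in it.

**Lemma 6.** If $G$ has a clique of size $t$, then $Z^*\le t^2e^{-\xi L}\omega_1^L$.

**Proof.** Let the clique be $v_1,\dots,v_t$. On each side, select patterns so that the cells of type $j$ match $\kappa(v_j)$. This uses $K$ patterns. In each $X_{jj'}$, all cells match one legal word, and the unblocked subsets have total weight $\omega_1^L$. The score for this word has mean $\rho L$. So at most a fraction $e^{-\xi L}$ of this weight lies in $U_{jj'}$. Now sum over the $t^2$ pairs. $\square$

**Lemma 7.** If $Z^*<\frac14e^{-\xi L/2}\omega_1^L$, then $G$ has a clique of size at least $\xi^2t/9$.

**Proof.** Let $S$ attain $Z^*$. We first prove the following claim: if $X_{jj'}$ contains at most $(1+\xi)L$ selected patterns, then some legal word is matched by more than $15L/16$ of its cells.

Suppose not. While $X_{jj'}$ contains fewer than $L$ selected patterns, take a cell with fewer than two and select both of its patterns. This creates no new match and does not increase $Z$. Let $m_i$ now be the number of cells with $i$ selected patterns. Then $0\le m_2-m_0\le\xi L+1$. By (1), the unblocked subsets of $X_{jj'}$ have total weight
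$$\omega_1^L\Big(\frac{\omega_0\omega_2}{\omega_1^2}\Big)^{m_0}\Big(\frac{\omega_2}{\omega_1}\Big)^{m_2-m_0}\ge\frac56\,e^{-\xi L/2}\omega_1^L. \tag{2}$$

Consider a legal word that is matched by $m\le15L/16$ cells. Since $m_0\le m_2$, we have $m_0\le(L-m)/2$. A matching cell contributes $\rho$ to the mean score. A cell with no selected pattern contributes at most $3\rho/2$, and every other cell contributes 0. The mean score is therefore at most
$$\rho m+\tfrac34\rho(L-m)\le\tfrac{63}{64}\rho L.$$
There are at most $|V|^2$ legal words, and $|V|^2e^{-\xi L}\le1/2$. Hence at least half of the weight in (2) lies in $U_{jj'}$. This contradicts the bound on $Z^*$ and proves the claim.

Return to the original $S$. Let $s_j$ and $s'_j$ count its left and right patterns of type $j$. The average of $s_j+s'_j$ is at most $L$. So at least $\xi t/3$ types have $s_j+s'_j\le(1+\xi/2)L$.

Cover $[0,L]$ by at most $3/\xi$ intervals of length $\xi L/2$. Among the types just found, there is a set $J$ with $|J|\ge\xi^2t/9$ whose values $s_j$ lie in one interval. Then $s_j+s'_{j'}\le(1+\xi)L$ for all $j,j'\in J$, and the claim applies to all these pairs.

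For a given side and type, at most one word $\kappa(v)$ fails to match in fewer than $L/16=\ell/8$ cells. Thus each $j\in J$ determines one left vertex and one right vertex. The pair $(j,j)$ shows that they are equal. The pairs with $j\ne j'$ show that these $|J|$ vertices form a clique. $\square$

**Theorem 2.** There is a constant $c>0$ such that, unless FPT = W[1], no polynomial-time algorithm achieves ratio $N^c$ for either complete workload.

**Proof.** By Lemmas 5, 6 and 7, the optimal costs in the two cases of Lin's theorem, with $\delta=\xi^2/9$, are separated by a factor of at least
$$\frac{e^{\xi L/2}}{8t^2}\ge 2e^{\xi L/4}=2e^{\xi k/24}\ge2N^{\xi/27}.$$
The reduction takes time $2^{O(k)}=2^{O(2^t)}(t|V|)^{O(1)}$. A polynomial-time algorithm with ratio $N^{\xi/27}$ would thus distinguish the two cases in time $\varphi(t)|V|^{O(1)}$. $\square$

### 4.3 Larger Running Times

ETH states that, for some $\delta>0$, 3-SAT on $m$ variables has no algorithm running in time $O(2^{\delta m})$ (Impagliazzo and Paturi (2001)). For $g\ge4$, define the decreasing function
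$$\eta(g)=\frac{\log g}{g\log\log g}.$$
We need two known facts.

**Fact A.** There is an $\varepsilon>0$ for which the following is NP-hard. Given a graph $G=(V,E)$ of maximum degree at most 6 and an integer $K_0\le|V|$, distinguish $\tau(G)\le K_0$ from $\tau(G)\ge K_0+\varepsilon|E|$, where $\tau$ is the vertex cover number.

To see this, use the gap version of 3-SAT with five occurrences of each variable (Feige (1998)). Take a triangle for each of the $m$ clauses, and join occurrences of opposite literals. Then $|E|\le9m$, and $\tau$ equals $3m$ minus the maximum number of satisfiable clauses. Since the reduction from 3-SAT is polynomial, ETH also excludes time $2^{O(|V|^{\delta_0})}$ for some $\delta_0>0$.

**Fact B.** (Fischer et al. (2002)) For all large $g$ there is a graph $\Gamma$ with $O(g)$ vertices that has $t=g^{\Omega(1/\log\log g)}$ edge-disjoint induced matchings of $g$ edges each.

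For any constant $t_0$, we may assume that Fact B holds for all $g\ge4$ with $t\ge t_0$. For bounded $g$, simply use $t_0$ vertex-disjoint matchings. Exhaustive search finds $\Gamma$ in time $2^{O(g^3)}$.

**Lemma 8.** There are constants $c_1,c_2>0$ with the following property. Let $g\ge4$ and $k\ge c_2g$, and let $(G,K_0)$ be an instance of Fact A with $|V|\le2^{c_1k\eta(g)}$. In time $2^{O(k+g^3)}$ one can compute a blocking instance on $k$ attributes and a number $Z_0$ such that $Z^*\le Z_0$ in the first case and $Z^*\ge4^gZ_0$ in the second.

**Proof.** Fix an integer $d$ with $(1+d/2)^{\varepsilon}\ge24$. Put $\alpha=8d+2$ and $t_0=\lceil(16e\alpha^2)^2\rceil$. Take $\Gamma$ from Fact B, with matchings $M_1,\dots,M_t$. Let $h\ge128\alpha d$ be an integer, to be chosen below, and put $R=\alpha h$ and $h'=\lceil h/(16\alpha)\rceil$.

*Encoding the vertices.* Greedily choose words in $[t]^R$, any two of which agree in fewer than $h'$ positions. The number of words obtained is at least
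$$t^{h'}\Big/\binom R{h'}\ge\big(t/(16e\alpha^2)\big)^{h'}\ge t^{h'/2}.$$
The attributes are the vertices of $7R$ copies of $\Gamma$, indexed by $[7]\times[R]$, together with $g$ further groups $D_1,\dots,D_g$ of $d$ attributes each. This makes $O(hg)$ attributes. For large $c_2$ we can take $h=\Theta(k/g)$, and pad with attributes that occur in no member of $U$.

For small $c_1$ we then have $t^{h'/2}\ge|V|$, so each vertex $u$ receives its own word $\kappa_u$. Since $t=O(g)$, the greedy search takes time $2^{O(k)}$.

Properly color $G$ with seven colors $\chi(u)$. For $p\in[g]$ and each $i\in[R]$, take the $p$th edge of $M_{\kappa_u(i)}$ in copy $(\chi(u),i)$. Let $Y_{u,p}$ be the set of the $2R$ endpoints of these edges. For fixed $u$, the sets $Y_{u,p}$ are disjoint. A *name of $u$ at $p$* is an $h$-element subset of $Y_{u,p}$ that contains at least $h'$ of the $R$ edges.

The matchings are induced and edge-disjoint, and distinct words agree in fewer than $h'$ positions. Therefore
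$$\text{if a name of }u'\text{ lies in }\textstyle\bigcup_pY_{u,p},\text{ then }u'=u. \tag{3}$$

Let $m$ be the number of names of $u$ at $p$, which does not depend on $u$ or $p$. Their total weight is $W=m\mu^h$. Let $W'$ be the total weight of all other subsets of $Y_{u,p}$ with at most $h$ elements. We claim that
$$W'\le W/d. \tag{4}$$

Let $T$ be the total weight of all $h$-element subsets. For $j\le h$, the total weight of the $(j-1)$-element subsets is at most $2/\alpha$ times that of the $j$-element subsets. So the subsets with fewer than $h$ elements weigh at most $2T/(\alpha-2)=T/(4d)$.

The number of edges in a uniformly random $h$-element subset has mean $h(h-1)/(4R-2)\ge h/(8\alpha)$. The indicators of the edges are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, at most a fraction $32\alpha/h\le1/(4d)$ of these subsets fail to be names. Thus $W'\le T/(2d)$ and $W\ge T/2$, which proves (4).

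*The instance.* For each edge $e=uv$ of $G$, let $U_e$ consist of all sets
$$\bigcup_{p\in[g]}\big(x_{u,p}\cup x_{v,p}\cup x_p\big).$$
Here $x_{u,p}\subseteq Y_{u,p}$ and $x_{v,p}\subseteq Y_{v,p}$ have at most $h$ elements each, and $x_p\subseteq D_p$ has at most one. Let $U=\bigcup_eU_e$. A pattern is a name of some vertex at $p$ together with one element of $D_p$. Put
$$K=K_0\,g\,d\,m,\qquad Z_0=|E|\,(6W^2)^g.$$
The number $K$ is at most the number of patterns, so $K\le 2^k$. By (3) and the coloring, a member of $U_e$ can contain only patterns of the form $x_{u,p}\cup x_p$ or $x_{v,p}\cup x_p$.

*The first case.* Select all patterns of the vertices in a cover of size at most $K_0$. Consider $e=uv$ with $u$ in the cover. In an unblocked member of $U_e$, for each $p$, either $x_p$ is empty or $x_{u,p}$ is not a name. By (4), the total weight of the choices at $p$ is at most
$$(W+W')^2+d\mu W'(W+W')\le6W^2.$$
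Multiplying over $p$ and summing over $e$ gives $Z^*\le Z_0$.

*The second case.* Let $|S|\le K$. For $j\in D_p$, let $y_{u,p,j}$ be the fraction of the names of $u$ at $p$ whose union with $\{j\}$ belongs to $S$. For $e=uv$, put
$$a_{e,p}=\frac1d\sum_{j\in D_p}(1-y_{u,p,j})(1-y_{v,p,j})\in[0,1].$$

Fix $p$ and $j$. Choose each vertex $u$ independently with probability $y_{u,p,j}$, and then add one endpoint of each uncovered edge. The result is a vertex cover, so
$$\sum_uy_{u,p,j}+\sum_{uv\in E}(1-y_{u,p,j})(1-y_{v,p,j})\ge K_0+\varepsilon|E|.$$
The first sum has average at most $K_0$ over the pairs $(p,j)$. Hence $a_{e,p}$ has average at least $\varepsilon$ over the pairs $(e,p)$.

Count only those members of $U_e$ in which every $x_{u,p}$ and $x_{v,p}$ is a name. By (3), no set is counted for two different edges. Therefore
$$
Z(S)\ge\sum_e\prod_pW^2(1+d\mu\,a_{e,p})\ge W^{2g}\sum_e(1+d\mu)^{\sum_pa_{e,p}}\ge|E|\,W^{2g}(1+d\mu)^{\varepsilon g}.
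$$
The second step uses $1+xa\ge(1+x)^a$ for $a\in[0,1]$, and the third uses convexity. The last expression is at least $|E|W^{2g}24^g=4^gZ_0$. $\square$

**Theorem 3.** For either complete workload, the following hold.

i) Every constant approximation ratio is NP-hard to achieve.

ii) Assuming ETH, there is a constant $c>0$ with the following property. Let $g=g(k)$ be a nondecreasing, polynomial-time computable integer function with $4\le g\le ck/\log\log k$ for large $k$. Then no algorithm achieves ratio $2^g$ in time $2^{N^{c\,\eta(g)}}|I|^{O(1)}$.

**Proof.** By Lemmas 5 and 8, the optimal costs in the two cases of Fact A are separated by a factor $4^g/2>2^g$. For constant $g$ we can take $k=O(\log|V|)$. The reduction is then polynomial, which proves (i).

For (ii), take $c\le1$ and put $\psi(k)=k\,\eta(g(k))$. Since $\eta$ decreases and $g$ does not, $\psi(k+1)\le2\psi(k)$. The upper bound on $g$ gives $\psi(k)\ge(\log k)/(2c)$ for large $k$.

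Given a large graph, choose the least sufficiently large $k$ with $c_1\psi(k)\ge\log|V|$. Then $c_1\psi(k)\le2\log|V|$, and Lemma 8 applies. Both $k^3$ and $N^{c\,\eta(g)}$ are at most
$$2^{6c\psi(k)}\le|V|^{12c/c_1}.$$
So the reduction and the algorithm together solve the problem of Fact A in time $2^{O(|V|^{12c/c_1})}$. This contradicts ETH if $12c/c_1\le\delta_0$. $\square$

**Remark 2.** Let $g(k)$ be nondecreasing, unbounded and polynomial-time computable, with $2^g\le N^c$ for the constant of Theorem 2. Corollary 1(iii) achieves ratio $2^g$ in time $2^{|I|^{o(1)}}$, so under ETH this task is not NP-hard. ETH also implies FPT ≠ W[1] (Chen et al. (2006)), so by Theorem 2 the task has no polynomial-time algorithm.

**Remark 3.** For unrestricted workloads, even ratio $2^{2^k}$ is NP-hard. Carry out the construction of Lemma 8 with $g=1$, with $\Gamma$ consisting of $t_0$ disjoint edges, and with $h=O(\log|V|)$. Keep only the group-by queries whose omitted attributes consist of names of two adjacent vertices and one element of $D_1$. In the first case all these sets can be blocked, and in the second they cannot. With the sizes $1,B,n$ of Lemma 5, the optimum is thus either at most $2^kB$ or at least $n$. We may take $n=2^{2^k+k+1}B$.

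## 5 Conclusion

We have studied the approximation of query cost in OLAP view and index selection when the storage limit cannot be exceeded. The main results are as follows.

- A convex model, combined with enumeration of the narrow access paths, gives guarantees for the joint selection of views and indexes under every $\lambda$-smooth workload.
- For complete workloads, and unless FPT = W[1], the best polynomial-time ratio lies between $N^c$ and $O(N^{0.37})$. Every positive exponent is attainable in quasi-polynomial time.
- Under ETH, for complete workloads and $4\le g\le ck/\log\log k$, the exponent $x$ in the time $2^{N^x}$ needed for ratio $2^g$ is determined up to a factor $O(\log\log g)$.

These are worst-case results, and we make no claim of practical speed. The polynomial in Theorem 1(ii) has high degree, and the constant in Theorem 2 is very small. The exact polynomial-time exponent remains open. The factor $\log\log g$ comes only from Fact B, and graphs with $g^{\Omega(1)}$ such matchings would remove it. Our lower bounds are proved for a limit on the number of rows; we do not claim them for a limit on the number of views.
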